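\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xo}{x^{\circ}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Stochastic Approximation on an Adaptive Mesh for Semi-Infinite Programming: Complexity Governed by the Nearly Active Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a stochastic approximation method for convex semi-infinite programming (SIP) whose total number of oracle calls is governed by the constraints that are nearly active at one optimal solution. The constraint need not be concave in its $d$-dimensional index, and every returned point is $\eps$-feasible with certainty. For Lipschitz constraints, the method uses $\Ot(\eps^{-\max\{2,d_*\}})$ calls, where $d_*\le d$ is the near-optimality dimension at the solution and is not an input. For constraints that are smooth in the index and have nondegenerate active indices, it uses $\Ot(\eps^{-2})$ calls for every fixed $d$, and $\Ot(\eps^{-1})$ under strong convexity. These rates follow from one multiscale bound. In the Lipschitz case we prove that this bound is optimal, up to logarithms, for every nondecreasing profile of nearly active cells.
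\end{abstract}

\section{Introduction}

This paper studies how many single-constraint evaluations are needed to solve a convex semi-infinite program. Wei, Haskell, and Zhao \cite{whz} obtained rates of $O(1/\sqrt N)$ in the convex case and $O(1/N)$ in the strongly convex case. There $N$ counts iterations, each of which approximately solves a nonconcave maximization over the index set. We count all evaluations, and show that their number can be controlled by the constraint slack at a single optimal point. For smooth nondegenerate problems, the same two rates then hold, up to logarithms, with $N$ equal to the total number of evaluations.

\subsection{Previous work}

See \cite{hk,ls} for surveys of SIP. Our comparisons concern bounds that do not depend on the dimension of the decision variable.

\textit{Constraint sampling}: The method of \cite{whz} builds on the cooperative stochastic approximation of \cite{lz}. With uniform sampling on a $d$-dimensional cube, it takes $\Ot(\eps^{-d})$ samples per iteration. The totals are $\Ot(\eps^{-d-2})$ and, under strong convexity, $\Ot(\eps^{-d-1})$. Its adaptive variant assumes exact draws from a Gibbs distribution, whose cost is not counted. The sampled-max method of \cite{gpb} uses $\Ot((M/k)\eps^{-2})$ evaluations when $k$ of $M$ components are nearly maximal throughout a sublevel set. It benefits from many nearly active constraints, while our bound benefits from few.

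\textit{Discretization}: A maximum of $M$ convex Lipschitz functions can be minimized with $\Ot(M\eps^{-2/3}+\eps^{-2})$ calls \cite{asi}, which is nearly optimal \cite{cjjs}. On a uniform grid, and with bisection on the objective value, this gives $\Ot(\eps^{-d-2/3}+\eps^{-2})$ for SIP. It is the best earlier bound we know in the literature. Smoothness in the index permits a coarser grid \cite{still}, which replaces $d$ by $d/2$. Adaptive discretization methods \cite{oc,sp} call an approximate global solver for the inner problem. The first-order method of \cite{yly} avoids such a solver but requires concavity in the index.

\textit{Hierarchical search}: For one fixed Lipschitz function, the cost of maximization is governed by its near-optimal sets \cite{ksu,munos,bcg}. Second-order bounds keep the number of cells near a nondegenerate maximizer bounded \cite{dk}. Adaptive partitions are also used against changing rewards in adversarial bandits \cite{ps}. For convex--nonconcave minimax problems, \cite{exotic} obtains rates in terms of the near-optimality dimension of a lifted problem on $n+1$ copies of the index set, where $n$ is the decision dimension. Running a tree search at each iterate of a subgradient method would not give our bounds. It would pay for a search at every step, and the iterates may have far larger near-optimal index sets than the solution.

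\textit{Techniques used here}: We borrow weight doubling from \cite{clarkson}, width reduction from \cite{ckmst}, and binary decomposition of a growing sequence from \cite{bs}. Evaluating fine grids less often than coarse ones is the multilevel principle of \cite{heinrich}. Our lower bound adapts the chain constructions of \cite{cjjs,nem94}.

\subsection{Contributions}

\begin{enumerate}
\item We bound the total number of oracle calls by
\[
\Ot\Big(\eps^{-2}+\sum_{\text{dyadic }h\gtrsim\eps}\nu(h)\min\{h/\eps,\ \eps^{-2/3}\}\Big),
\]
where $\nu(h)$ counts the cells of resolution $h$ whose slack at an optimal solution is $O(h)$ (Theorem \ref{main}). The algorithm does not know $\nu$. We assume nothing about the nearly active sets at other points, and need no constraint qualification. Theorem \ref{strong} treats the strongly convex case.
\item We specialize the bound to Lipschitz and to smooth dependence on the index (Theorems \ref{lip} and \ref{smooth}). In the convex case, for fixed $d$ and up to logarithms, the totals are as follows.
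\begin{center}
\begin{tabular}{l|c|c|c}
 & \cite{whz} & grid and \cite{asi} & this paper\\ \hline
Lipschitz & $\eps^{-d-2}$ & $\eps^{-2}+\eps^{-d-2/3}$ & $\eps^{-\max\{2,d_*\}}$\\
Lipschitz, nondegenerate & $\eps^{-d-2}$ & $\eps^{-2}+\eps^{-d-2/3}$ & $\eps^{-\max\{2,d/2\}}$\\
smooth, nondegenerate & $\eps^{-d-2}$ & $\eps^{-2}+\eps^{-d/2-2/3}$ & $\eps^{-2}$
\end{tabular}
\end{center}
\item In the Lipschitz case, we prove a lower bound for randomized algorithms that matches the multiscale bound, up to logarithms, for every nondecreasing profile (Theorem \ref{lower}).
\end{enumerate}

Section \ref{prelim} fixes the setting. Section \ref{general} presents the algorithm and its general bounds, and Section \ref{special} specializes them. All proofs are in Section \ref{proofs}, and Section \ref{concl} concludes.

\paragraph*{Notation}
We fix a norm $\|\cdot\|$ on $\mathbb R^n$ with dual $\|\cdot\|_*$, and write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$. We put $s_+=\max\{s,0\}$. The symbol $\Ot$ hides polylogarithmic factors.

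\section{Preliminaries}\label{prelim}

The problem is
\begin{equation}\label{sip}
\min_{x\in\X}\Big\{f(x):\ G(x):=\max_{\delta\in\Delta}g(x,\delta)\le0\Big\},
\end{equation}
with the following data.
\begin{description}
\item[A1] $\X\subset\mathbb R^n$ is convex and compact, and $\Delta\subset\mathbb R^d$ is compact.
\item[A2] $f$ is convex. One oracle call returns $f(x)$ and a subgradient with $\|f'(x)\|_*\le L_f$.
\item[A3] $g$ is convex in $x$ and continuous in $\delta$. One oracle call returns $g(x,\delta)$ and a subgradient in $x$ with $\|g'(x,\delta)\|_*\le L_g$.
\item[A4] Problem \eqref{sip} has an optimal solution $x^*$.
\end{description}
Put $L=L_f+L_g$. An \emph{$\eps$-solution} is a point $x\in\X$ with $G(x)\le\eps$ and $f(x)\le f(x^*)+\eps$.

We express regularity in the index through a tree. The Lipschitz condition of \cite{whz} always provides one (Section \ref{seclip}).

\begin{assumption}\label{tree}
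A rooted tree of cells $c\subset\Delta$ is given, with root $\Delta$. Each cell is the union of its children, of which there are at most $b$. A cell at depth $\ell$ has tolerance $h_c=h_\ell:=2^{-\ell}h_0$ and a set $P_c\subset c$ of at most $p$ points. For $\delta\in c$ there are known convex weights $(\lambda_{c,v}(\delta))_{v\in P_c}$, with $\lambda_{c,v}(v)=1$, such that
\[
g_c(x,\delta):=\sum_{v\in P_c}\lambda_{c,v}(\delta)g(x,v)
\quad\text{satisfies}\quad |g_c(x,\delta)-g(x,\delta)|\le h_c\quad\text{for all }x\in\X.
\]
\end{assumption}

Conditions A1--A4 and Assumption \ref{tree} hold throughout. To \emph{probe} $c$ at $x$ is to call the oracle at $(x,v)$ for every $v\in P_c$. This determines $g_c(x,\cdot)$, together with the value and a subgradient of $G_c(x):=\max_{v\in P_c}g(x,v)$.

\begin{defn}
A cell $c$ is \emph{nearly active} at a feasible point $x$ if $G_c(x)>-4h_c$. We write $\nu_\ell(x)$ for the number of such cells at depth $\ell$.
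\end{defn}

Let $\omega$ be continuously differentiable and $1$-strongly convex on $\X$. Define
\[
V(x,z)=\omega(z)-\omega(x)-\langle\nabla\omega(x),z-x\rangle,\qquad
\Pi_x(s)=\arg\min_{z\in\X}\{\langle s,z\rangle+V(x,z)\},
\]
and $D_\X^2=\max_{x,z\in\X}V(x,z)$. The diameter of $\X$ is at most $\sqrt2D_\X$.

\begin{lem}[{\cite[Lemma 2.1]{njls}}]\label{prox}
For $x,z\in\X$ and $s\in\mathbb R^n$, $\ V(\Pi_x(s),z)\le V(x,z)+\langle s,z-x\rangle+\frac12\|s\|_*^2$.
\end{lem}

\section{General Complexity Bounds for Sampling on an Adaptive Mesh}\label{general}

Fix a depth $H\ge0$, and set $\eta=h_H$ and $\eps=4\eta$. Every accuracy in $(0,4h_0]$ is within a factor of two of such an $\eps$. Fix $A\ge\max\{1,LD_\X/\eta\}$. Our measure of difficulty is
\begin{equation}\label{W}
W(x):=1+\sum_{\ell=0}^{H-1}\kappa_\ell\,\nu_\ell(x),\qquad \kappa_\ell:=\min\{h_\ell/\eta,\ A^{2/3}\}.
\end{equation}
For a cell $c$ at depth $\ell$, write $\kappa_c=\kappa_\ell$.

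The basic routine is a \emph{trial}. Its inputs are an objective level $t$ and an integer $J$ with $B:=2^{J-1}\ge\max\{2b,A^2\}$. Its parameters are
\begin{equation}\label{params}
\begin{gathered}
\Lambda=H+2,\qquad \rho=A^{2/3}\eta,\qquad \alpha=\frac1{24JA^{2/3}},\qquad
K=\text{the power of two in }\Big[\frac\Lambda\alpha,\frac{2\Lambda}\alpha\Big),\\
\xi=\frac{\eta}{4J\log_2(2K)},\qquad m=\Big\lceil\frac{(1000\Lambda JA)^2}{K}\Big\rceil,\qquad
\sigma=\frac{A\eta}{\sqrt{Km}},\qquad \gamma=\frac{\sigma}{L^2}.
\end{gathered}
\end{equation}

A trial maintains a \emph{mesh} $\M$, which is a set of cells covering $\Delta$. Each $c\in\M$ has a counter $j_c\ge0$, which determines a threshold, a weight, and a loss:
\[
u_c=4(\eta-h_c)+\frac{j_ch_c}{J},\qquad w_c=2^{j_c}\frac{\kappa_c\eta}{h_c},\qquad \psi_c(x)=(G_c(x)-u_c)_+ .
\]
A coarse cell is thus asked to hold with a margin proportional to its tolerance. If it keeps failing, its weight grows and it is eventually split. These margins steer the iterates away from points whose feasibility would be expensive to verify. An optimal solution violates them only on its own nearly active cells.

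The trial produces block averages $y_1,y_2,\ldots,y_K$. A \emph{dyadic interval} is a set $\{i2^j+1,\ldots,(i+1)2^j\}\subset\{1,\ldots,K\}$. Let $\mathcal D(k)$ consist of the maximal dyadic intervals inside $\{1,\ldots,k\}$. They partition that set, and there are at most $\log_2(2K)$ of them. Put
\[
y_I=\frac{\sum_{i\in I}(1-\alpha)^{-i}y_i}{\sum_{i\in I}(1-\alpha)^{-i}},\qquad
\theta_{I,k}=\sum_{i\in I}\alpha(1-\alpha)^{k-i}.
\]
For $s>0$, let $c[s]$ be the first cell with tolerance at most $s$ on the path from the root to $c$. If there is none, let $c[s]=c$. The mesh is updated using
\begin{equation}\label{Zhat}
\widehat Z_k(c)=-4h_0(1-\alpha)^k+\max_{v\in P_c}\sum_{I\in\mathcal D(k)}\theta_{I,k}\,g_{c[\xi/(\alpha|I|)]}(y_I,v).
\end{equation}
Short intervals carry little weight, so they are examined only on coarse cells. All oracle answers are stored and reused.

\begin{algorithm}[H]
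\caption{One trial}\label{trial}
\textbf{Input:} $t$ and $J$. Start with any $x\in\X$, the mesh $\M=\{\text{root}\}$ with counter $0$, and $k=R=Q=0$.

\textbf{While} $k<K$ \textbf{do}
\begin{enumerate}
\item \emph{Block.} Set $z_1=x$. For $r=1,\ldots,m$, draw a cell $c\in\M$ with probability $w_c/B$, and no cell with the remaining probability. Let $\phi_r=(f-t)_++\psi_c$, omitting $\psi_c$ if no cell was drawn, and set $z_{r+1}=\Pi_{z_r}(\gamma\phi_r'(z_r))$. Then put $y=\frac1m\sum_{r=1}^mz_r$.
\item \emph{Test.} Probe $c[\rho]$ at $y$ for every $c\in\M$. If some probed index $v$ has $g(y,v)>\rho$, \emph{reject} the block as follows. Choose $r\le m$ maximizing $\langle g'(y,v),z_r\rangle$, set $x=\Pi_{z_r}(\rho g'(y,v)/L^2)$, and increase $R$ by one. Stop with failure if $R=K$, and otherwise return to Step 1.
\item \emph{Update.} Accept the block: increase $k$ by one, and set $y_k=y$ and $x=z_{m+1}$. \emph{Promote} each cell of the current mesh that has $\widehat Z_k(c)>u_c+h_c/(2J)$, by adding $2^{j_c}\kappa_c$ to $Q$ and then increasing $j_c$ by one. Next, \emph{split} each cell of depth less than $H$ that has $2^{j_c}\ge2b$, replacing it by its children with counters $0$. Stop with failure if $Q>B/2$.
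\end{enumerate}
\textbf{Output:} $\bar x=y_{\{1,\ldots,K\}}$ if $f(\bar x)\le t+\eta$, and failure otherwise.
\end{algorithm}

The first result holds for every outcome of the random draws.

\begin{lem}\label{sure}
Algorithm \ref{trial} is well defined, that is, $\sum_{c\in\M}w_c\le B$ in every block. Any returned point satisfies $G(\bar x)\le\eps$. The number of oracle calls is $O\big(p\Lambda J(\Lambda JA^2+B\log K)\big)$.
\end{lem}

\begin{prop}\label{success}
Suppose that $\xo$ is feasible, $f(\xo)\le t$, and $B\ge12000\,b\Lambda J\,W(\xo)$. Then Algorithm \ref{trial} returns a point with probability at least $1/2$.
\end{prop}

We find $t$ by bisection and $B$ by doubling. Fix $\beta\in(0,1/2]$ and any $x_1\in\X$.

\begin{algorithm}[H]
\caption{The full method}\label{full}
$\textsc{Search}(J,\beta)$: Set $t_\pm=f(x_1)\pm3A\eta$ and $q=\lceil\log_2(6A)\rceil$. Repeat the following $q$ times. Run $\lceil\log_2(q/\beta)\rceil$ independent trials at $t=(t_-+t_+)/2$. If one returns a point, set $t_+=t$, and otherwise set $t_-=t$. At the end, return the point of least objective value found, if any.

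\smallskip
\textbf{Main loop:} Let $J_0$ be least with $2^{J_0-1}\ge\max\{2b,A^2\}$. Run $\textsc{Search}(J,\beta)$ for $J=J_0,J_0+1,\ldots$. Let $\widehat x_N$ be the point of least objective value returned within the first $N$ oracle calls.
\end{algorithm}

\begin{thm}\label{main}
Whenever $\widehat x_N$ exists, $G(\widehat x_N)\le\eps$. There is an absolute constant $C$ with the following property. Let $\xo$ be any feasible point, for instance $x^*$, and put $\Gamma=H+2+\log_2(bA\,W(\xo))$. If
\[
N\ \ge\ C\,p\,\big(A^2+b\,W(\xo)\big)\,\Gamma^7\log(\Gamma/\beta),
\]
then, with probability at least $1-\beta$, the point $\widehat x_N$ exists and $f(\widehat x_N)\le f(\xo)+\eps$.
\end{thm}

\begin{rem}
For $\eps\le4LD_\X$ we may take $A=4LD_\X/\eps$. The first term is then the usual cost of minimizing $f$ with no functional constraints. Since $\xo$ is not an input, the method adapts to whichever near-optimal feasible point has the smallest $W$.
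\end{rem}

For the strongly convex case we use the hypotheses of \cite{whz}.

\begin{assumption}\label{sc}
The functions $f$ and $g(\cdot,\delta)$, $\delta\in\Delta$, are $\mu$-strongly convex, and $V(x,z)\le\frac{L_V}2\|x-z\|^2$ on $\X$.
\end{assumption}

Increasing $h_0$ preserves Assumption \ref{tree}, so we take $h_0\ge L^2/(16\mu)$. In \eqref{W} and in the algorithm we now use
\begin{equation}\label{Asc}
A^2=\max\Big\{1,\ \frac{128L_VL^2}{\mu\eps}\Big\}.
\end{equation}
For each $J$, the main loop runs stages $i=0,\ldots,H$ in place of a single search. Stage $i$ runs $\textsc{Search}(J,\beta/(H+1))$ with depth $i$ in place of $H$ and domain $\X_i$, where $\X_0=\X$. If it returns $x^{(i)}$, set
\[
\X_{i+1}=\{x\in\X:\|x-x^{(i)}\|^2\le8h_i/\mu\}.
\]
If it returns nothing, pass to the next $J$. Only the points $x^{(H)}$ are candidates for $\widehat x_N$.

\begin{thm}\label{strong}
Under Assumption \ref{sc}, the restarted method satisfies Theorem \ref{main} for $\xo=x^*$, with $A$ given by \eqref{Asc} and with $\Gamma^8$ in place of $\Gamma^7$.
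\end{thm}

\section{Lipschitz and Smooth Constraints}\label{special}

We now choose the tree in two ways. In Theorems \ref{lip} and \ref{smooth}, the hidden constants may depend on $d$ and on the constants in the hypotheses, but not otherwise on $n$. The dependence on $1/\beta$ is logarithmic.

\subsection{Lipschitz Dependence on the Index}\label{seclip}

After rescaling, let $\Delta\subset[0,1]^d$. Suppose, as in \cite{whz}, that every $g(x,\cdot)$ is $L_\Delta$-Lipschitz. The cells at depth $\ell$ are the nonempty intersections of $\Delta$ with closed dyadic cubes of side $2^{-\ell}$, and $P_c$ is any one point of $c$. Assumption \ref{tree} holds with $b=2^d$, $p=1$, and any $h_0\ge\sqrt d\,L_\Delta$.

\begin{thm}\label{lip}
Suppose that, for all $0<s\le4h_0$, the set $\{\delta\in\Delta:g(x^*,\delta)>-s\}$ can be covered by $C_0s^{-d_*}$ balls of radius $s$. Then Algorithm \ref{full} finds an $\eps$-solution with probability at least $1-\beta$ in $\Ot(\eps^{-\max\{2,d_*\}})$ calls. Under Assumption \ref{sc}, the restarted method does so in $\Ot(\eps^{-\max\{1,d_*\}})$ calls.
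\end{thm}

The hypothesis always holds with $d_*=d$. We call $x^*$ \emph{nondegenerate} if, for some $\tau>0$ and some finite nonempty set $\Sigma$,
\begin{equation}\label{growth}
g(x^*,\delta)\le-\tau\dist(\delta,\Sigma)^2\qquad\text{for all }\delta\in\Delta.
\end{equation}
The set in Theorem \ref{lip} then lies within $\sqrt{s/\tau}$ of $\Sigma$, so we may take $d_*=d/2$.

The next result shows that the weights $\kappa_\ell$ are necessary. Take the Euclidean norm, $V(x,z)=\frac12\|x-z\|^2$, $\Delta=[0,1]^d$, and $h_0=\sqrt d\,L_\Delta$. A \emph{nondecreasing profile} is a sequence of integers $1=n_0\le\cdots\le n_H$ with $n_{\ell+1}\le2^dn_\ell$. Given such a profile and $L,D>0$, let $\mathcal F$ be the class of instances, in any dimension $n$, that have $L_f,L_g\le L/2$ and $D_\X\le D$, are $L_\Delta$-Lipschitz in the index, and have an optimal solution with
\[
\nu_\ell(x^*)\le(16\sqrt d+3)^d\,n_\ell\qquad(0\le\ell\le H).
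\]

\begin{thm}\label{lower}
Let $A=LD/\eta$ and suppose $\min\{2^H,A^{2/3}\}\ge100\sqrt d$. Suppose a randomized algorithm makes at most $N$ calls and returns an $\eps$-solution with probability at least $2/3$ on every instance in $\mathcal F$. Then
\[
N\ge c_d\Big(A^2+\max_{0\le\ell\le H}\kappa_\ell n_\ell\Big),
\]
where $c_d>0$ depends only on $d$.
\end{thm}

Together with Theorem \ref{main}, this identifies the complexity of $\mathcal F$ as $A^2+\sum_\ell\kappa_\ell n_\ell$, up to logarithms and factors depending on $d$.

\begin{rem}
To verify $G(x^*)\le\eps$ it suffices to split the nearly active cells down to depth $H$, which takes $O(\sum_\ell n_\ell)$ calls for fixed $d$. Finding a solution can cost polynomially more. Let $d\ge6$, fix $L,D,L_\Delta$, and take $n_\ell=\min\{2^{d\ell},\lceil\eps^{-2}\rceil\}$. Verification then takes $\Ot(\eps^{-2})$ calls, whereas Theorem \ref{lower} gives $N=\Omega(\eps^{-8/3})$.
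\end{rem}

\subsection{Smooth Dependence on the Index}

Let $\Delta=[0,1]^d$, and suppose that every $g(x,\cdot)$ has an $L_2$-Lipschitz gradient. We need neither smoothness in $x$ nor access to derivatives in $\delta$. The cells at depth $\ell$ are the dyadic cubes of side $2^{-\lceil\ell/2\rceil}$, so at every second depth a cell has one child. Let $P_c$ be the vertex set, with the multilinear interpolation weights.

A random vertex $v$ drawn with these weights has $\E v=\delta$ and $\E|v-\delta|^2\le d\,2^{-\ell}/4$. By Taylor's inequality, the interpolation error is at most $dL_22^{-\ell}/8$. Hence Assumption \ref{tree} holds with $b=p=2^d$ and any $h_0\ge dL_2/8$.

\begin{thm}\label{smooth}
If $x^*$ is nondegenerate, Algorithm \ref{full} finds an $\eps$-solution with probability at least $1-\beta$ in $\Ot(\eps^{-2})$ calls. Under Assumption \ref{sc}, the restarted method does so in $\Ot(\eps^{-1})$ calls.

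More generally, suppose \eqref{growth} holds for a set $\Sigma$ that can be covered by $C_0s^{-k}$ balls of radius $s$ for all $0<s\le1$. Then the two bounds are $\Ot(\eps^{-\max\{2,k/2\}})$ and $\Ot(\eps^{-\max\{1,k/2\}})$.
\end{thm}

\section{Proofs of Main Results}\label{proofs}

Subsection \ref{pfgen} proves the general bounds. Subsections \ref{pflip} and \ref{pfsmooth} treat the two trees.

\subsection{Analysis of the General Method}\label{pfgen}

\subsubsection{General Convex Case}

Since $\Lambda,J\ge2$ and $A\ge1$, the choices \eqref{params} give
\begin{equation}\label{basic}
96A^{2/3}\le K\le48\Lambda JA^{2/3},\qquad K\le m,\qquad \frac{\eta}{1500\Lambda J}\le\sigma\le\frac{\eta}{1000\Lambda J}.
\end{equation}
The exact counterpart of \eqref{Zhat} is
\[
Z_k(\delta)=-4h_0(1-\alpha)^k+\sum_{I\in\mathcal D(k)}\theta_{I,k}\,g(y_I,\delta),\qquad Z_k(c)=\max_{v\in P_c}Z_k(v).
\]

\begin{lem}
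For every cell $c$ and every $\delta\in c$,
\begin{align}
Z_k(c)&\le(1-\alpha)Z_{k-1}(c)+\alpha G_c(y_k),\label{rec}\\
Z_k(\delta)&\le Z_k(c)+h_c,\label{osc}\\
|\widehat Z_k(c)-Z_k(c)|&\le\eta/(4J).\label{err}
\end{align}
\end{lem}

\begin{proof}
The partition $\mathcal D(k)$ is obtained by merging intervals of $\mathcal D(k-1)\cup\{\{k\}\}$. The point attached to a merged interval is the $\theta_{\cdot,k}$-weighted average of the points attached to its parts. By convexity, merging does not increase the sum defining $Z_k(v)$. Also $\theta_{I,k}=(1-\alpha)\theta_{I,k-1}$ for $I\in\mathcal D(k-1)$, and $\theta_{\{k\},k}=\alpha$. Maximizing over $v\in P_c$ gives \eqref{rec}.

Since $\sum_I\theta_{I,k}\le1$, Assumption \ref{tree} gives $Z_k(\delta)\le\sum_v\lambda_{c,v}(\delta)Z_k(v)+h_c$. This implies \eqref{osc}.

For \eqref{err}, fix $v\in P_c$ and $I\in\mathcal D(k)$, and let $a=c[\xi/(\alpha|I|)]$. If $a=c$, then $g_a(y_I,v)=g(y_I,v)$. Otherwise the error in this term is at most $\theta_{I,k}h_a\le\alpha|I|h_a\le\xi$. There are at most $\log_2(2K)$ terms.
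\end{proof}

For a given mesh and counters, the mean of $\phi_r$ is the nonnegative convex function
\[
\Psi=(f-t)_++\frac1B\sum_{c\in\M}w_c\psi_c .
\]
Let $\Psi_k$ be this function during the $k$th accepted block. Put $S=\alpha\sum_k\Psi_k(y_k)$, summing over all blocks accepted before the trial stops. The next lemma charges every promotion to this loss.

\begin{lem}\label{invariant}
Initially and after each update, every $c\in\M$ satisfies
\begin{equation}\label{inv}
Z_k(c)\le u_c+\frac{3h_c}{4J}.
\end{equation}
Moreover, $Q\le4JBS/\eta$ at all times.
\end{lem}

\begin{proof}
We prove \eqref{inv} by induction, along with the stronger bound $Z_k(c)\le u_c$ for cells that have just been created or promoted. Initially $Z_0=-4h_0\le u_{\rm root}$.

Consider a cell $c$ in the mesh before update $k$. The block passed the test, so $G_c(y_k)\le2\rho$. Indeed, either $c[\rho]=c$, or $c[\rho]$ contains $P_c$ and has tolerance at most $\rho$. Since $u_c\ge-4h_c$ and $\rho\le A^{2/3}h_c$,
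\[
\alpha\big(G_c(y_k)-u_c\big)\le6\alpha A^{2/3}h_c=\frac{h_c}{4J}.
\]
By \eqref{rec} and induction, $Z_k(c)\le u_c+h_c/J$. If $c$ is promoted, the right side is its new threshold. If it is not promoted, \eqref{inv} follows from \eqref{err} and $\eta\le h_c$.

If $c$ is split, it has just been promoted, and its new counter satisfies $2^{j_c-1}<2b\le2^{J-1}$. Hence $j_c<J$ and $Z_k(c)\le4\eta-3h_c$. By \eqref{osc}, each child $c'$ has
\[
Z_k(c')\le4\eta-2h_c=4(\eta-h_{c'})=u_{c'}.
\]
This completes the induction.

Now consider a promotion of $c$ at update $k$. Let $k_0<k$ be the time of its previous promotion, or of its creation if there was none. Use the values of $j_c,u_c,w_c,\psi_c$ in force between these times. We have $Z_{k_0}(c)\le u_c$, while \eqref{err} gives $Z_k(c)>u_c+h_c/(4J)$. Iterating \eqref{rec} gives $h_c/(4J)\le\alpha\sum_{i=k_0+1}^k\psi_c(y_i)$. Multiplying by $w_c$, we obtain
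\[
\frac{2^{j_c}\kappa_c\eta}{4J}\le\alpha\sum_{i=k_0+1}^kw_c\psi_c(y_i).
\]
Different promotions use disjoint sets of pairs $(c,i)$. Summing gives $Q\eta/(4J)\le BS$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{sure}]
\emph{Weights.} We have $w_c=2^{j_c}\min\{1,\rho/h_c\}$, so the initial total weight is at most $1$. A promotion raises the total by $w_c\le2^{j_c}\kappa_c$. A split does not raise it, since the children have total weight at most $2b\min\{1,\rho/h_c\}$. Thus $\sum_cw_c\le1+Q\le B$ unless the trial has failed.

It follows that $j_c\le J-1$ throughout the mesh. At depth $H$ this holds because $2^{j_c}=w_c\le B$. At smaller depths it holds because $2^{j_c}<2b\le B$.

\emph{Feasibility.} Suppose a point is returned. Let $\delta\in\Delta$ lie in the cell $c$ of the final mesh. By \eqref{osc} and \eqref{inv},
\[
Z_K(\delta)\le4(\eta-h_c)+h_c+h_c\le2\eta.
\]
Put $\zeta=(1-\alpha)^K\le\exp(-H-2)$. Then $\zeta\le1/4$ and $4h_0\zeta\le\eta$. Since $K$ is a power of two, $Z_K(\delta)=-4h_0\zeta+(1-\zeta)g(\bar x,\delta)$. Therefore $g(\bar x,\delta)\le3\eta/(1-\zeta)\le\eps$.

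\emph{Cost.} There are at most $2K$ blocks, so Step 1 uses $O(pKm)=O(p\Lambda^2J^2A^2)$ calls. This also covers the at most $4K$ probes of the root in Steps 2 and 3.

The promotion that causes a split of $c$ adds at least $b\kappa_c$ to $Q$. This is at least the sum of $\kappa_{c'}$ over its children. Cells created in a failing update are never probed. Hence $\sum_a\kappa_a\le B/2$, where $a$ ranges over the non-root cells that are ever probed.

If a non-root cell $a$ equals $c[s]$, its parent has tolerance greater than $s$, so $h_a>s/2$. In Step 2, it follows that $a$ is probed only if $\kappa_a\ge A^{2/3}/2$, and then at most $2K\le192\Lambda J\kappa_a$ times. In Step 3, it is probed at $y_I$ only if $|I|>\xi/(2\alpha h_a)$. The number of such dyadic intervals is at most
\[
\min\Big\{2K,\frac{4K\alpha h_a}{\xi}\Big\}\le\min\Big\{96\Lambda JA^{2/3},\ 32\Lambda J\log_2(2K)\frac{h_a}\eta\Big\}=O(\Lambda J\kappa_a\log K).
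\]
Each probe costs at most $p$ calls. Summing over $a$ completes the proof.
\end{proof}

It remains to show that the loss and the number of rejections are small. Whether a block is accepted depends on its own samples. We therefore bound the error terms by nonnegative quantities and sum these over all blocks before taking expectations.

\begin{proof}[Proof of Proposition \ref{success}]
Put $D=A\eta/L\ge D_\X$, so that $D^2=Km\gamma^2L^2=Km\gamma\sigma$.

\emph{Loss of $\xo$.} A cell at depth $H$ has $u_c\ge0$, so $\psi_c(\xo)=0$. At smaller depths, $u_c\ge-4h_c$. There $\psi_c(\xo)$ vanishes unless $c$ is nearly active at $\xo$, in which case it is at most $4h_c$. These cells also have $w_c\le2b\kappa_c\eta/h_c$. By \eqref{basic}, every mesh that can occur satisfies
\begin{equation}\label{comp}
\Psi(\xo)\le\frac{8b\eta W(\xo)}{B}\le\frac{\eta}{1500\Lambda J}\le\sigma.
\end{equation}

\emph{Distance recursion.} Within a block, set $Y_r=(\phi_r(z_r)-\phi_r(\xo))_+$. Since $\phi_r$ is nonnegative and $L$-Lipschitz, we have $Y_r\le\phi_r(z_r)$ and $0\le Y_r\le2LD$. Lemma \ref{prox} and convexity give
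\begin{equation}\label{step}
V(z_{r+1},\xo)\le V(z_r,\xo)-\gamma Y_r+\gamma\phi_r(\xo)+\tfrac12\gamma^2L^2.
\end{equation}
If the block is rejected, the index $r$ chosen in Step 2 satisfies
\[
\langle g'(y,v),z_r-\xo\rangle\ge\langle g'(y,v),y-\xo\rangle\ge g(y,v)-g(\xo,v)>\rho.
\]
By Lemma \ref{prox}, the next starting point then has $V(x,\xo)\le V(z_r,\xo)-\rho^2/(2L^2)$.

Sum \eqref{step} over each accepted block, and over the steps leading to the chosen $z_r$ in each rejected block. Adding the rejection inequalities gives
\[
\gamma\sum_{\text{accepted}}\ \sum_{r=1}^mY_r+\frac{R\rho^2}{2L^2}\ \le\ D^2+Km\gamma^2L^2+\gamma\sum_{\text{all blocks}}\ \sum_{r=1}^m\phi_r(\xo).
\]
Whether a block is run is known before it begins. By \eqref{comp}, the right side therefore has expectation at most $2D^2+2Km\gamma\sigma=4D^2$. Consequently,
\begin{equation}\label{two}
\E\sum_{\text{accepted}}\ \sum_{r=1}^mY_r\le4Km\sigma,\qquad \E R\le\frac{8L^2D^2}{\rho^2}=8A^{2/3}.
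\end{equation}

\emph{Loss of the accepted blocks.} Let $\bar Y_r$ be the expectation of $Y_r$ given everything before the $r$th draw, and put $U=\sum_{r=1}^m(\bar Y_r-2Y_r)$. For $s\in[0,1]$ we have $\exp(-s)\le1-s/2$. Applying this with $s=Y_r/(2LD)$ shows that $\exp((\bar Y_r-2Y_r)/(4LD))$ has conditional mean at most $1$. Given the history before the block, it follows that $\E\exp(U/(4LD))\le1$. Since $s_+\le\exp(s)$, we get $\E U_+\le4LD$ under the same conditioning.

We have $\Psi(z_r)\le\Psi(\xo)+\bar Y_r$. By convexity and \eqref{comp},
\[
m\Psi(y)\le m\sigma+2\sum_{r=1}^mY_r+U_+.
\]
Sum this over the accepted blocks, and extend the sum of $U_+$ to all blocks. Using \eqref{two} and $LD=\sigma\sqrt{Km}\le\sigma m$, we obtain
\[
\E S\le\alpha K\sigma+8\alpha K\sigma+\frac{8\alpha KLD}{m}\le17\alpha K\sigma\le\frac{34\,\eta}{1000J}.
\]

\emph{Success.} By Markov's inequality, $S>\eta/(8J)$ has probability at most $0.272$. By \eqref{two} and \eqref{basic}, $R=K$ has probability at most $1/12$. With probability at least $1/2$, neither occurs. In that case Lemma \ref{invariant} gives $Q\le B/2$, so the loop completes. Finally,
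\[
f(\bar x)-t\le\frac{\alpha\sum_k(f(y_k)-t)_+}{1-(1-\alpha)^K}\le\frac43S\le\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Feasibility follows from Lemma \ref{sure}. Write $W=W(\xo)$, and let $J_*$ be the least $J\ge J_0$ with $2^{J-1}\ge12000\,b\Lambda JW$. Then $J_*=O(\Gamma)$ and, by minimality, $2^{J_*}=O(A^2+b\Gamma^2W)$.

Consider $\textsc{Search}(J_*,\beta)$. By Proposition \ref{success} and a union bound, with probability at least $1-\beta$ every tested level $t\ge f(\xo)$ yields a point. Assume this event. Since $|f(\xo)-f(x_1)|\le\sqrt2A\eta$, initially $t_-<f(\xo)$ and $t_+>f(\xo)+\eta$. The first inequality is preserved by every step. At the end $t_+-t_-\le\eta$, so $t_+<f(\xo)+\eta$. Thus $t_+$ has been updated, and a point has been found with $f(\bar x)\le t_++\eta\le f(\xo)+\eps$.

For $J\le J_*$ we have $\log K=O(\Gamma)$. By Lemma \ref{sure}, each trial then costs $O(p\Gamma^5(A^2+bW))$ calls. There are $O(\Gamma^2\log(\Gamma/\beta))$ such trials.
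\end{proof}

\subsubsection{Strongly Convex Case}

\begin{proof}[Proof of Theorem \ref{strong}]
We first check that \eqref{Asc} is admissible at every stage. Strong convexity gives
\[
\mu\|x-z\|^2\le\langle f'(x)-f'(z),x-z\rangle\le2L\|x-z\|.
\]
So the squared diameter of $\X_0$ is at most $4L^2/\mu^2\le64h_0/\mu$. For $i\ge1$, the squared diameter of $\X_i$ is at most $32h_{i-1}/\mu=64h_i/\mu$. Since $h_i\ge\eta$, every stage has
\[
D_{\X_i}^2\le32L_Vh_i/\mu\le A^2h_i^2/L^2,
\]
as required. In particular, Lemma \ref{sure} gives $G(x^{(i)})\le4h_i$ whenever $x^{(i)}$ exists.

The function $F=\max\{f-f(x^*),G\}$ is $\mu$-strongly convex, nonnegative on $\X$, and zero at $x^*$. Hence $F(x)\ge\frac\mu2\|x-x^*\|^2$.

With $A$ fixed, neither $\Lambda$ nor $W(x^*)$ increases when $H$ is replaced by $i\le H$. The value $J_*$ from the preceding proof, with $\xo=x^*$, therefore suffices for all stages. Suppose $J=J_*$ and $x^*\in\X_i$. With conditional probability at least $1-\beta/(H+1)$, stage $i$ returns a point with $F(x^{(i)})\le4h_i$, and then $x^*\in\X_{i+1}$. Induction and a union bound give $F(x^{(H)})\le\eps$ with probability at least $1-\beta$. The stages multiply the cost bound by $O(\Gamma)$.
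\end{proof}

\subsection{Lipschitz Constraints}\label{pflip}

\begin{proof}[Proof of Theorem \ref{lip}]
A nearly active cell at depth $\ell$ meets the set in the hypothesis with $s=4h_\ell$. A ball of that radius meets $O(1)$ dyadic cubes of side $2^{-\ell}$. Thus $\nu_\ell(x^*)=O(h_\ell^{-d_*})$, and
\begin{equation}\label{power}
W(x^*)\le1+\frac1\eta\sum_{\ell<H}O(h_\ell^{1-d_*})=\Ot(\eps^{-\max\{1,d_*\}}).
\end{equation}
Apply Theorem \ref{main} with $A^2=O(\eps^{-2})$, and Theorem \ref{strong} with $A^2=O(\eps^{-1})$.
\end{proof}

For the lower bound we hide a chain of constraints as in \cite{cjjs}. We place it on a product of small balls. This bounds the range of each constraint, so that the chain can be embedded at a prescribed depth of the tree.

\begin{proof}[Proof of Theorem \ref{lower}]
Rescale $x$ so that $L=4$, and hence $D=A\eps/16$. Both constructions use
\[
\X=\{(x^1,\ldots,x^T):x^j\in\mathbb R^{n'},\ \|x^j\|\le a\},\qquad D_\X^2=2a^2T,
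\]
and $s_j(x)=\langle e_j,x^j\rangle$, where $e_1,\ldots,e_T$ are independent uniform unit vectors. If $x$ is independent of $e_j$, Chebyshev's inequality gives
\begin{equation}\label{cheb}
\Pr\{|s_j(x)|>\vartheta\}\le a^2/(n'\vartheta^2)\qquad(\vartheta>0).
\end{equation}
We take $n'$ as large as needed. It suffices to bound the success probability on a random instance.

\emph{The instance at depth $\ell$.} Suppose first that $\kappa_\ell\ge100\sqrt d$. Put $M=n_\ell$, $T=\lfloor\kappa_\ell/(100\sqrt d)\rfloor$, and $a=3T\eps$. Since $T\le A^{2/3}/100$, we have $D_\X^2=18T^3\eps^2\le D^2$.

The profile conditions let us choose a subtree with exactly $n_i$ cubes at each depth $i\le\ell$. Let $\Sigma=\{o_1,\ldots,o_M\}$ be the centers of its cubes at depth $\ell$. Let $\pi(1),\ldots,\pi(T)$ be independent and uniform on $\{1,\ldots,M\}$. With $s_0\equiv a$, define
\begin{gather*}
q_j=s_{j-1}-s_j-\eps,\qquad F_i=\max\big(\{0\}\cup\{q_j:\pi(j)=i\}\big),\qquad f\equiv0,\\
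g(x,\delta)=\max_{i\le M}\big(1-2^{\ell+1}|\delta-o_i|\big)_+F_i(x)-\frac{L_\Delta}2\dist(\delta,\Sigma).
\end{gather*}
We call $q_j$ the $j$th link, and $\pi(j)$ its position. The function $g$ is convex and $\sqrt2$-Lipschitz in $x$. It is $L_\Delta$-Lipschitz in $\delta$, because $0\le F_i\le2a$ and
\[
2^{\ell+1}\cdot2a=48\cdot2^\ell T\eta\le\frac{48h_0}{100\sqrt d}\le\frac{L_\Delta}2.
\]

We have $G=\max_iF_i$, and $x^*=(ae_1,\ldots,ae_T)$ is feasible and hence optimal. A cell at depth $i$ that is nearly active at $x^*$ has a point within $8\sqrt d\,2^{-i}$ of $\Sigma$. The set $\Sigma$ is covered by $n_i$ cubes of that depth: by construction if $i\le\ell$, and because $M\le n_i$ if $i>\ell$. Thus $\nu_i(x^*)\le(16\sqrt d+3)^dn_i$, and the instance lies in $\mathcal F$. Summing the links shows that
\begin{equation}\label{need}
G(x)\le\eps\quad\Longrightarrow\quad s_T(x)\ge a-2T\eps\ge\eps.
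\end{equation}

\emph{The query count.} At most one factor $(1-2^{\ell+1}|\delta-o_i|)_+$ is positive. Each call can therefore be answered from the value and a subgradient of a single $F_i$. We use the subgradient $0$ when $F_i(x)=0$, and otherwise the gradient of the maximizing link of least index.

Consider a modified oracle with a counter $k$, initially $0$. On a query to position $i$, it increases $k$ by one if $k<T$ and $i=\pi(k+1)$. It then answers using only the links $1,\ldots,k$. In a run against this oracle, let $\mathcal E$ be the event that every query point and the output satisfy $|s_j|\le\eps/2$ for all $j>k$. Here $k$ is the counter when the point is chosen. Until the counter reaches $j$, the run does not depend on $e_j$. So \eqref{cheb} and a union bound give $\Pr(\mathcal E)\ge9/10$ for large $n'$.

Suppose a query is chosen while the counter equals $k$. Every omitted link at the queried position has index $j\ge k+2$, and so has $q_j\le0$ on $\mathcal E$. On $\mathcal E$, the modified and true runs therefore coincide. By \eqref{need}, success then requires the counter to reach $T$.

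Call the queries made while the counter equals $j-1$ phase $j$. Fix all randomness except $\pi(j)$. The positions queried in this phase then follow a fixed sequence until $\pi(j)$ is hit. Hence the phase is completed within $M/4$ queries with probability at most $1/4$. If the counter reaches $T$ within $MT/8$ queries, more than $T/2$ phases are completed this quickly. By Markov's inequality, that has probability at most $1/2$. If $N\le MT/8$, the success probability is thus at most $1/2+1/10<2/3$. We conclude that
\[
N>MT/8\ge\kappa_\ell n_\ell/(1600\sqrt d).
\]

\emph{The remaining depths.} Let $\ell_0$ be the largest depth with $\kappa_{\ell_0}\ge100\sqrt d$. It exists by hypothesis. If $\ell>\ell_0$, then $2^{H-\ell_0}<200\sqrt d$, because $A^{2/3}\ge100\sqrt d$. Therefore $\kappa_\ell n_\ell\le(200\sqrt d)^d\kappa_{\ell_0}n_{\ell_0}$, and the bound at $\ell_0$ covers these depths.

\emph{The term $A^2$.} This is the classical construction of \cite{nem94}. Take $a=2\eps$, $T=\lfloor A^2/2048\rfloor$, $\vartheta=\eps/(4T)$, $g\equiv-4h_0$, and $f=\max_j(s_j-3j\vartheta)$. The instance lies in $\mathcal F$, and its optimal value is less than $-2\eps$.

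Suppose $N<T$, and answer the $k$th call using only the first $k$ pieces of $f$. By \eqref{cheb}, with probability at least $9/10$ the $k$th query has $|s_j|\le\vartheta$ for all $j\ge k$ and all $k$, and the output has $|s_T|\le\vartheta$. On this event each omitted piece is strictly below the $k$th, so the answers are correct. The output has $f\ge-(3T+1)\vartheta\ge-\eps$, so it is not an $\eps$-solution. Hence $N\ge T=\Omega(A^2)$.
\end{proof}

\subsection{Smooth Constraints}\label{pfsmooth}

\begin{proof}[Proof of Theorem \ref{smooth}]
By \eqref{growth}, a nearly active cell at depth $\ell$ has a vertex within $\sqrt{4h_\ell/\tau}=O(2^{-\ell/2})$ of $\Sigma$. Cover $\Sigma$ by $C_02^{k\ell/2}$ balls of radius $2^{-\ell/2}$, and enlarge each by this distance. Each enlarged ball meets $O(1)$ cubes of side $2^{-\lceil\ell/2\rceil}$. Thus $\nu_\ell(x^*)=O(h_\ell^{-k/2})$, and \eqref{power} holds with $k/2$ in place of $d_*$. Apply Theorems \ref{main} and \ref{strong}. A finite $\Sigma$ is the case $k=0$.
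\end{proof}

\section{Conclusion}\label{concl}

The oracle complexity of a convex semi-infinite program is bounded by a weighted count of the cells that are nearly active at one solution. For Lipschitz constraints with nondecreasing profiles, this count is optimal up to logarithms. For smooth nondegenerate problems, the index dimension disappears from the exponent of $1/\eps$.

The method certifies feasibility, but deciding when its objective guarantee has been reached requires an upper bound on $W$. Our lower bound does not cover decreasing profiles or the strongly convex case. We have counted only oracle calls, have not optimized constants or logarithms, and have not tested the method numerically.

\end{document}
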